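# DIMENSION DEPENDENCE OF THE OPTIMAL FLUCTUATION EXPONENT FOR GENERALIZED VISCOSITY METHODS WITH VARIATIONAL INEQUALITY AND FIXED POINT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized viscosity methods use an operator $G-\gamma f$ to select a common solution of a Lipschitz pseudomonotone variational inequality and finitely many demicontractive fixed point problems. We work in $\mathbb R^d$ under the usual endpoint and demiclosedness conditions, with $G$ symmetric and $\hat\gamma$-strongly positive and $f$ a $\rho$-contraction. Put $\kappa=\gamma\rho/\hat\gamma\in(0,1)$ and $p=\pi/\arccos\kappa$. Let $p_d$ be the infimum of the exponents $r$ for which a convergent deterministic black-box method can guarantee $O(\varepsilon^{-r})$ fluctuations of size $\varepsilon$. For fixed $\kappa<1/\sqrt2$ and large $d$, we prove
$$c_1d^{-1-2/p}\le p-p_d\le c_2(d/\log d)^{-1-2/p}.$$
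The left inequality holds for every $\kappa$ and $d$. It is achieved by a shrinking inertial Tseng method that stores all its cuts. The right inequality already holds for one firmly nonexpansive mapping, or for smooth convex minimization. For $\kappa\ge1/\sqrt2$, we prove it with an extra factor $\sqrt d$.

**Keywords.** Demicontractive mapping; Fluctuation bound; Generalized viscosity method; Oracle lower bound; Variational inequality.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C60.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The set $VI(C,A)$ consists of the points $q\in C$ with $\langle Aq,x-q\rangle\ge0$ for all $x\in C$. Given multivalued mappings $S_1,\dots,S_m$, put
$$\Omega=VI(C,A)\cap\bigcap_{i=1}^m\operatorname{Fix}(S_i).$$
Moudafi's viscosity method [2], as generalized by Marino and Xu [3], selects the point $\hat x\in\Omega$ satisfying
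$$\langle F\hat x,q-\hat x\rangle\ge0\quad(q\in\Omega),\qquad F=G-\gamma f.\tag{1.1}$$
Here $G$ is linear and strongly positive with coefficient $\hat\gamma$, and $f$ is a $\rho$-contraction.

Mewomo, Ogunsola and Alakoya [1] combined this selection with inertia and Tseng's method [4]:
$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\quad y_n=P_C(w_n-\gamma_nAw_n),\\ z_n=y_n-\gamma_n(Ay_n-Aw_n),\quad v_{n,i}\in S_iz_n,\\ x_{n+1}=\alpha_n\gamma f(w_n)+(I-\alpha_nG)\big(\beta_{n,0}z_n+\sum_{i=1}^m\beta_{n,i}v_{n,i}\big).\end{cases}\tag{1.2}$$
They proved strong convergence to $\hat x$ for pseudomonotone $A$ and demicontractive $S_i$, under conditions that include
$$\kappa:=\gamma\rho/\hat\gamma<1.$$

We ask how far such a theorem can be made quantitative. Scheme (1.2) has no uniform rate, since multiplying $A$ by a small constant delays its effect for as long as one likes. One can instead count *$\varepsilon$-fluctuations*, as in quantitative ergodic theory [7]. For a sequence $x=\{x_n\}$, let $N_\varepsilon(x)$ be the supremum of the $N$ for which there are indices
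$$i_1<j_1\le i_2<j_2\le\dots\le i_N<j_N\quad\text{with}\quad\|x_{j_l}-x_{i_l}\|\ge\varepsilon\ \text{ for all }l.$$

For viscosity and hybrid steepest descent iterations with nonexpansive mappings, Körnlein [5] and Kohlenbach and Pinto [6] obtained rates of metastability, which are a weaker kind of information. The closest power bounds concern Galerkin approximations on nested subspaces. Feischl [8] proved that, for inf-sup stable linear problems, the sum of $N$ squared increments is $O(N^{1-\delta})$ for some $\delta>0$. Feischl and Niederkofler [9] obtained such a bound for strongly monotone Lipschitz equations. Gantumur [10] showed that power growth does occur for indefinite problems.

These estimates do not involve the dimension. In $\mathbb R^d$, nested subspaces can change at most $d$ times. Nested convex sets can change infinitely often, so problem (1.1) has a nontrivial finite-dimensional exponent.

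Let $p_d$ be the infimum of all $r$ with the following property. For every $(G,\gamma,f)$ on $\mathbb R^d$ with symmetric $G$ and ratio $\kappa\in(0,1)$, some deterministic black-box method converges to $\hat x$ with $N_\varepsilon=O(\varepsilon^{-r})$ on every instance satisfying (B2)–(B3) of Section 3. Put $p=\pi/\arccos\kappa$. We prove the following, with constants $c_1,c_2>0$ depending only on $\kappa$.

(i) For every $d$, a shrinking version of (1.2) gives $p_d\le p-c_1d^{-1-2/p}$.

(ii) If $\kappa<1/\sqrt2$ and $d$ is large, then $p_d\ge p-c_2(d/\log d)^{-1-2/p}$. Thus $p-p_d$ is determined up to a power of $\log d$. This range contains the value $\kappa=2/3$ used in the experiments of [1].

(iii) If $\kappa\ge1/\sqrt2$ and $d$ is large, then $p_d\ge p-c_2(\log d)^{1+2/p}d^{-1/2-2/p}$. In this range our bounds do not match.

(iv) For each convergent deterministic method, the lower bound is realized by one instance for all small $\varepsilon$ simultaneously.

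The contribution is the dependence on $d$ at fixed $\kappa$, for which we know of no earlier sharp estimate.

Several tools are borrowed. The algorithm uses shrinking projections [15, 16] and separating half-spaces as in [17]. Its analysis uses the classical coercivity of one-sided fractional derivatives (see [21]) and the determinant argument known as the elliptical potential lemma [18]. The lower bound uses a resisting oracle [19]. Its curves are related to the quasi-helices of Kahane [11] and Talagrand [13], and they reuse coordinates at distant scales as in Assouad's embedding [12]. They also resemble the vertical curves of dimension greater than two constructed by Antonelli and Young [14] in the Heisenberg group. The step that produces the matching power of $d$ is the one-sided quadrature in Lemma 4.6.

Section 2 collects definitions and standard estimates, and Section 3 states the algorithm. Section 4 proves both bounds. Section 5 treats convex minimization, Section 6 gives examples, and Section 7 concludes.

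## 2. Preliminaries

Fix $\kappa\in(0,1)$ and put
$$s=\frac2p=\frac2\pi\arccos\kappa,\qquad\theta=\arcsin\kappa=\frac\pi2(1-s).$$
The constants implicit in $\lesssim$ and $\gtrsim$ depend only on $\kappa$. The letter $\sigma$ always denotes a number in $[s,(1+s)/2]$.

An operator $A$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$. Let $S$ have nonempty closed bounded values, and let $d_H$ be the Hausdorff distance. For $0\le k<1$, the mapping $S$ is *$k$-demicontractive* if
$$d_H(Sx,Sq)^2\le\|x-q\|^2+k\operatorname{dist}(x,Sx)^2\qquad(x\in\mathbb R^d,\ q\in\operatorname{Fix}S).$$
In $\mathbb R^d$, $I-S$ is *demiclosed at zero* if $x_n\to x$ and $\operatorname{dist}(x_n,Sx_n)\to0$ imply $x\in Sx$.

A *deterministic black-box method* knows $G,\gamma,f,C$ and $k$. Before each output $x_n$, it makes finitely many adaptively chosen queries. A query at $x$ returns $Ax$ or an element of $S_ix$. All other computation is unrestricted.

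For $r\ge1$, the *$r$-variation* of a sequence is
$$V_r(x)=\sup_{n_0<\dots<n_N}\Big(\sum_{l=1}^N\|x_{n_l}-x_{n_{l-1}}\|^r\Big)^{1/r}.$$
Clearly $N_\varepsilon\le(V_r/\varepsilon)^r$. Conversely, suppose that a bounded sequence has $N_\varepsilon\le\Lambda\varepsilon^{-r'}$ for all $\varepsilon>0$, where $r'<r$. Grouping increments by dyadic size bounds $V_r$ in terms of $\Lambda,r,r'$ and the diameter.

A finite or infinite sequence $\{q_i\}$ is a *chain* for $F$ if
$$\langle Fq_i,q_j-q_i\rangle\ge0\qquad(i<j).$$
Subsequences of chains are chains. The solutions of (1.1) over a decreasing sequence of closed convex sets form a chain.

We use two standard formulas:
$$\int_0^\infty\frac{1-e^{i\xi u}}{u^{1+\sigma}}\,du=\frac{\Gamma(1-\sigma)}{\sigma}|\xi|^\sigma e^{-i\frac{\pi\sigma}2\operatorname{sgn}\xi},\tag{2.1}$$
$$\sum_{j\in\mathbb Z}2^{-j\beta}\min\{1,2^ju\}\lesssim u^\beta\qquad\big(u>0,\ \beta\in\{\sigma,\sigma/2\}\big).\tag{2.2}$$

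**Lemma 2.1** ([20, Chapter VIII, §1]). *Let $a$ be smooth and supported in $[1/2,2]$, with $\|a\|_{C^3}\lesssim1$. For an integer $l\ne0$, put $I_l(z)=\int a(\xi)e^{i(z\xi+2\pi l\xi^2)}d\xi$. Then $|I_l(z)|\lesssim|l|^{-1/2}$ for all real $z$, and $|I_l(z)|\lesssim|z|^{-3}$ for $|z|\ge16\pi|l|$. In particular,*
$$|I_l(z)|\lesssim|l|^{-1/2}(1+|z|/|l|)^{-3}.$$

The first bound is van der Corput's lemma. The second follows from three integrations by parts.

## 3. The Algorithm

We make the following assumptions on $\mathbb R^d$.

(B1) $G$ is symmetric with $\langle Gx,x\rangle\ge\hat\gamma\|x\|^2$, $f$ is a $\rho$-contraction, $\gamma,\hat\gamma>0$, and $\gamma\rho/\hat\gamma=\kappa$.

(B2) $C$ is closed and convex, and $A:\mathbb R^d\to\mathbb R^d$ is pseudomonotone and Lipschitz.

(B3) Each $S_i$ is $k$-demicontractive, each $I-S_i$ is demiclosed at zero, $\Omega\ne\emptyset$, and $S_iq=\{q\}$ for all $q\in\Omega$.

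**Algorithm 1.**

*Initialization.* Choose $x_0,x_1\in\mathbb R^d$, $\gamma_1>0$, $\phi\in(0,1)$, a bounded sequence $\{\delta_n\}$, and a summable nonnegative sequence $\{\phi_n\}$. Put $K_1=\mathbb R^d$ and $\alpha=1/\|G\|$.

*Iterative steps.* Compute $w_n,y_n,z_n,v_{n,i}$ as in (1.2). Let $K_{n+1}$ consist of the points $x\in K_n$ such that
$$\langle w_n-z_n,x-y_n\rangle\le0,\tag{3.1}$$
$$2\langle z_n-v_{n,i},z_n-x\rangle\ge(1-k)\|z_n-v_{n,i}\|^2\qquad(1\le i\le m).\tag{3.2}$$
Set
$$x_{n+1}=P_{K_{n+1}}\big(\alpha\gamma f(x_n)+(I-\alpha G)x_n\big),\qquad\gamma_{n+1}=\min\Big\{\frac{\phi\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \gamma_n+\phi_n\Big\},$$
where the fraction is $+\infty$ if its denominator vanishes.

**Remark 3.1.** The oracle calls and the step size rule are those of [1]. The additional cost is a projection onto a polyhedron that gains $m+1$ inequalities per iteration. We make no claim about running time. Example 6.2 shows that (1.2) itself has no uniform fluctuation bound under (B1)–(B3).

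## 4. Convergence Analysis

### 4.1. The upper bound

In the inner product $\langle Gx,y\rangle$, the mapping $g=\gamma G^{-1}f$ is a $\kappa$-contraction, because
$$\gamma^2\langle G^{-1}(fx-fy),fx-fy\rangle\le\frac{\gamma^2\rho^2}{\hat\gamma}\|x-y\|^2\le\kappa^2\langle G(x-y),x-y\rangle.$$
A chain for $F$ is a chain for $I-g$ in this inner product. In Lemmas 4.1–4.4 we therefore take $F=I-g$, which is $2$-Lipschitz and $(1-\kappa)$-strongly monotone.

For a chain and $i\le j$, put
$$D_{ij}=\langle Fq_i,q_j-q_i\rangle\ge0,\qquad E_{ij}=\langle Fq_j,q_j-q_i\rangle.$$
Then
$$E_{ij}=D_{ij}+\langle Fq_j-Fq_i,q_j-q_i\rangle\ge(1-\kappa)\|q_j-q_i\|^2.\tag{4.1}$$
We will bound a weighted total of the defects $D_{ij}$ from above, and then show that in $\mathbb R^d$ every scale contributes to this total.

**Lemma 4.1.** *If $i\le a\le b\le j$, then $E_{ab}\lesssim E_{ij}$.*

*Proof.* By $D_{ia}\ge0$, the triangle inequality and (4.1),
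$$E_{aj}-E_{ij}\le\langle Fq_j-Fq_i,q_i-q_a\rangle\le\frac2{1-\kappa}\sqrt{E_{ij}}\big(\sqrt{E_{ij}}+\sqrt{E_{aj}}\big).$$
Hence $E_{aj}\lesssim E_{ij}$ and $\|q_a-q_j\|^2\lesssim E_{ij}$. The same holds with $b$ in place of $a$. Now use
$$E_{ab}=E_{aj}-E_{bj}+\langle Fq_b-Fq_j,q_b-q_a\rangle.\qquad\square$$

For a chain $q_0,\dots,q_n$, put $T=n+1$ and $q(t)=q_{\min\{\lfloor t\rfloor,n\}}$ for $t\ge0$. Define
$$D(u)=\int_0^T\langle Fq(t),q(t+u)-q(t)\rangle\,dt\ge0,\qquad\mathcal S=\int_0^\infty D(u)u^{-1-s}\,du.$$

**Lemma 4.2.** $\mathcal S\lesssim T^{1-s}E_{0n}$.

*Proof.* Let $x(t)=q(t)-q_n$ and $y(t)=g(q(t))-g(q_n)$ on $[0,T)$, and extend both by zero. For compactly supported step functions define
$$\mathcal B(y,x)=\int_0^\infty\!\!\int_{\mathbb R}\langle y(t),x(t)-x(t+u)\rangle\,dt\,\frac{du}{u^{1+s}},\qquad[x]^2=\frac{\Gamma(1-s)}{2\pi s}\int_{\mathbb R}|\xi|^s\|\mathcal Fx(\xi)\|^2d\xi,$$
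where $\mathcal Fx(\xi)=\int x(t)e^{-it\xi}dt$. These transforms are bounded and decay like $1/|\xi|$. Since $s<1$, Plancherel's and Fubini's theorems apply. By (2.1) and $\cos(\pi s/2)=\kappa$,
$$\mathcal B(x,x)=\kappa[x]^2,\qquad|\mathcal B(y,x)|\le[y][x].$$
Also,
$$2\mathcal B(x,x)=\int_0^\infty\!\!\int_{\mathbb R}\|x(t+u)-x(t)\|^2\,dt\,\frac{du}{u^{1+s}},$$
and likewise for $y$. As $g$ is a $\kappa$-contraction, this gives $[y]\le\kappa[x]$. Therefore $\mathcal B(x-y,x)\ge0$.

On $[0,T)$ we have $Fq(t)=x(t)-y(t)+Fq_n$. Moreover, $\int_0^T(x(t)-x(t+u))\,dt=\int_0^ux(t)\,dt$. It follows that
$$\mathcal S=-\mathcal B(x-y,x)+\frac1s\int_0^T\langle Fq_n,q_n-q(t)\rangle t^{-s}\,dt.$$
By Lemma 4.1, the last inner product is $\lesssim E_{0n}$. $\square$

**Lemma 4.3.** *There is an integer $M_0=M_0(\kappa)$ with the following property. If $M=M_0d$ and $q_0,\dots,q_M$ is a chain in $\mathbb R^d$ with $E_{i-1,i}\ge E>0$ for all $i$, then*
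$$\sum_{i<j}D_{ij}\ge ME/32.$$

*Proof.* If $D_{i-1,i}\ge E/2$ for at least $M/2$ indices, we are done. Otherwise put $v_i=q_i-q_{i-1}$ and $u_i=Fq_i-Fq_{i-1}$. By (4.1), there is a set $\mathcal I$ of at least $M/2$ indices with $\langle u_i,v_i\rangle\ge E/2$, and hence $\|v_i\|^2\ge E/4$.

For $i\in\mathcal I$, let $\bar u_i=u_i/(2\|v_i\|)$ and $\bar v_i=v_i/\|v_i\|$. Then $\|\bar u_i\|\le1$ and $\langle\bar u_i,\bar v_i\rangle\ge(1-\kappa)/2$. Put
$$\Sigma_j=I+\sum_{i\in\mathcal I,\ i<j}\bar u_i\bar u_i^{\mathsf T}.$$
Call $j\in\mathcal I$ *light* if $\langle\Sigma_j\bar v_j,\bar v_j\rangle\le2$. For such $j$, the Cauchy–Schwarz inequality gives
$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=1+\langle\Sigma_j^{-1}\bar u_j,\bar u_j\rangle\ge1+\frac{(1-\kappa)^2}8.$$
The determinants are nondecreasing, and $\det\Sigma_{M+1}\le(\operatorname{tr}\Sigma_{M+1}/d)^d\le(1+M_0)^d$. Thus the number of light indices is $\lesssim d\log(1+M_0)$. This is at most $M/4$ if $M_0$ is large.

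At least $M/4$ indices $j\in\mathcal I$ are therefore not light. Each satisfies $\sum_{i\in\mathcal I,\,i<j}\langle\bar u_i,\bar v_j\rangle^2>1$, and so $\sum_{i<j}|\langle u_i,v_j\rangle|\ge E/2$. Finally,
$$\langle u_i,v_j\rangle=D_{ij}-D_{i,j-1}-D_{i-1,j}+D_{i-1,j-1}\qquad(i<j).$$
Summing gives $ME/8\le4\sum_{i<j}D_{ij}$. $\square$

**Lemma 4.4.** *There is $c_1=c_1(\kappa)>0$ such that, with $\sigma=s+c_1d^{-1-s}$, every chain in a bounded subset of $\mathbb R^d$ satisfies $N_\varepsilon\le\Lambda\varepsilon^{-2/\sigma}$ for all $\varepsilon>0$. The constant $\Lambda$ depends only on $\kappa,d,F$ and the bounded set.*

*Proof.* Write $\eta=\sigma-s$. Given $N$ fluctuations, keep only the indices $i_1,j_1,j_2,\dots,j_N$. By (4.1) and Lemma 4.1, we obtain a chain $q_0,\dots,q_N$ with $E_{ij}\gtrsim\varepsilon^2$ for all $i<j$. Let
$$\lambda=\min_{i<j}\frac{E_{ij}}{(j-i)^\sigma}>0,$$
and let the minimum be attained at a pair with $j-i=n$. Then $\lambda\gtrsim\varepsilon^2n^{-\sigma}$ and $\lambda N^\sigma\le E_{0N}$. It is therefore enough to bound $n$ in terms of $\kappa$ and $d$.

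Restrict to the minimizing interval and relabel it $0,\dots,n$. Let $T=n+1$, let $M=M_0d$, and assume $T>2M$. Lemma 4.2 gives
$$\mathcal S\lesssim\lambda T^{1+\eta}.\tag{4.2}$$
For $1\le b\le T/(2M)$ and $0<a<T/2$, consider the chain $q(a),q(a+b),\dots,q(a+Mb)$. Its consecutive indices differ by at least $b/2$, so Lemma 4.3 applies with $E=\lambda b^\sigma/2$. Integrate in $a$. Each difference $lb$ occurs for at most $M$ pairs, so
$$\sum_{l=1}^MD(lb)\ge T\lambda b^\sigma/128.$$
Multiply by $b^{-1-s}$ and integrate in $b$. Since $\int_0^\infty D(lb)b^{-1-s}db=l^s\mathcal S$, we get
$$M^{1+s}\mathcal S\ge\frac{T\lambda}{128}\cdot\frac{(T/2M)^\eta-1}{\eta}.$$
Together with (4.2), this yields
$$(2M)^{-\eta}-T^{-\eta}\lesssim\eta M^{1+s}=c_1M_0^{1+s}.$$
Choose $c_1$ so small that this bound is at most $1/4$ and $\eta\le\min\{1/M,(1-s)/2\}$. Then $(2M)^{-\eta}\ge1/2$, and hence $T\le4^{1/\eta}$. $\square$

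**Theorem 4.1.** *Assume (B1)–(B3), and let $r=p-c_1d^{-1-2/p}$. The sequence generated by Algorithm 1 converges to the solution $\hat x$ of (1.1), and*
$$V_r(x)\le\Lambda,\qquad N_\varepsilon(x)\le(\Lambda/\varepsilon)^r\quad(\varepsilon>0).$$
*The constant $\Lambda$ depends only on $d$, the data in (B1), $x_1$, and an upper bound for $\|\hat x\|$.*

*Proof.* Let $q\in\Omega$. We have
$$w_n-z_n=(w_n-\gamma_nAw_n-y_n)+\gamma_nAy_n.$$
The projection inequality and pseudomonotonicity show that $q$ satisfies (3.1). By (B3),
$$\|v_{n,i}-q\|^2\le\|z_n-q\|^2+k\|z_n-v_{n,i}\|^2,$$
which is (3.2) for $x=q$. Thus $\Omega\subset K_n$ for all $n$.

The mapping $I-\alpha F$ is a contraction with constant $\tau=1-\alpha(\hat\gamma-\gamma\rho)$. Let $q_n$ be the fixed point of $P_{K_n}(I-\alpha F)$, that is, the solution of (1.1) over $K_n$. These points form a chain. Strong monotonicity gives $\|q_n-q\|\le\|Fq\|/(\hat\gamma-\gamma\rho)$ for every $q\in\Omega$. With $\sigma$ as in Lemma 4.4,
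$$2<\frac2\sigma=p-\frac{2(\sigma-s)}{s\sigma}<r.$$
Lemma 4.4 therefore bounds $V_r(\{q_n\})$.

The errors $e_n=\|x_n-q_n\|$ satisfy $e_{n+1}\le\tau(e_n+\|q_{n+1}-q_n\|)$. Hence
$$\|e\|_{\ell^r}\le\frac{e_1+V_r(\{q_n\})}{1-\tau},\qquad V_r(x)\le V_r(\{q_n\})+2\|e\|_{\ell^r}.$$
This proves the estimates. It also shows that $q_n,x_n,w_n$ converge to a common point $\bar x\in\bigcap_nK_n$.

Let $L>0$ be a Lipschitz constant of $A$. Since $\gamma_n\ge\min\{\gamma_1,\phi/L\}$ and $\gamma_{n+1}\le\gamma_n+\phi_n$, the step sizes have a limit $\bar\gamma>0$. Thus $y_n\to\bar y=P_C(\bar x-\bar\gamma A\bar x)$, and $z_n$ converges to some $\bar z$. The step size rule gives $\|\bar z-\bar y\|\le\phi\|\bar x-\bar y\|$. Putting $x=\bar x$ in (3.1) and passing to the limit, we obtain
$$(1-\phi)\|\bar x-\bar y\|^2\le\langle\bar x-\bar z,\bar x-\bar y\rangle\le0.$$
So $\bar x=\bar y=\bar z\in VI(C,A)$.

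By (3.2), $(1-k)\|z_n-v_{n,i}\|\le2\|z_n-\bar x\|\to0$. Demiclosedness gives $\bar x\in\Omega$. Finally, $\langle Fq_n,q-q_n\rangle\ge0$ for $q\in\Omega$, so $\bar x$ solves (1.1). The solution is unique by strong monotonicity. $\square$

### 4.2. The lower bound

We build chains from superpositions of circular motions. Put
$$h(u)=\cos(u-\theta)-\cos\theta,\qquad W_\sigma(u)=\sum_{j\in\mathbb Z}2^{-j\sigma}h(2^ju).$$
Then $W_\sigma(2u)=2^\sigma W_\sigma(u)$, and (2.2) gives $|W_\sigma(u)-W_\sigma(u')|\lesssim|u-u'|^\sigma$. By (2.1),
$$\int_0^\infty h(u)u^{-1-\sigma}du=\frac{\Gamma(1-\sigma)}\sigma\sin\frac{\pi(\sigma-s)}2\ge\sigma-s.\tag{4.3}$$

Call a probability measure $\mu$ on $[1/2,2]$ *$(\sigma,n)$-admissible* if it is supported on at most $2n$ points and
$$\int W_\sigma(\xi u)\,d\mu(\xi)\ge n^{-2}u^\sigma\qquad(u>0).\tag{4.4}$$
By scaling, it suffices to check $u\in[1,2]$. The size of the support will determine the dimension, and $2/\sigma$ will be the fluctuation exponent.

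**Lemma 4.5.** *For every $\kappa\in(0,1)$ and all large $n$, there is a $(\sigma,n)$-admissible measure with $\sigma-s\lesssim n^{-1/2-s}\sqrt{\log n}$.*

*Proof.* Choose $\xi_l$ independently and uniformly in $[1+(l-1)/n,1+l/n]$, for $1\le l\le n$. Put
$$U(u)=\frac1n\sum_{l=1}^n\xi_l^{-1-\sigma}W_\sigma(\xi_lu),\qquad u\in[1,2].$$
By (4.3), $\mathbb EU(u)=\int_0^\infty h(\xi u)\xi^{-1-\sigma}d\xi\ge\sigma-s$. Each term, including the factor $1/n$, ranges over an interval of length $\lesssim n^{-1-\sigma}$.

Apply Hoeffding's inequality at the points of an $n^{-2/s}$-net of $[1,2]$, and use Hölder continuity between them. For some choice of the $\xi_l$,
$$\sigma-s-U(u)\lesssim n^{-1/2-s}\sqrt{\log n}\qquad(1\le u\le2).$$
If $\sigma-s$ is a sufficiently large multiple of the right side, then $U\ge2n^{-2}$ on $[1,2]$. The weights $\xi_l^{-1-\sigma}/n$ have sum at most one, so normalizing them gives (4.4). $\square$

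For $s>1/2$, a slightly curved grid with suitable weights saves a further factor $\sqrt n$.

**Lemma 4.6.** *Let $\kappa<1/\sqrt2$, so that $s>1/2$. For all large $n$, there is a $(\sigma,n)$-admissible measure with $\sigma-s\lesssim n^{-1-s}$, supported on*
$$\Xi=\{\xi\in[1/2,2]:n\xi+\xi^2\in\mathbb Z\}.$$

*Proof.* For large $n$, we have $|\Xi|\le2n$. Fix $\sigma$ and suppose that no probability measure on $\Xi$ satisfies (4.4). We show that
$$\sigma-s\lesssim n^{-1-\sigma}.\tag{4.5}$$
Taking $\sigma-s$ to be a large multiple of $n^{-1-s}$ then proves the lemma.

By the minimax theorem, there is a probability measure $\nu_0$ on $[1,2]$ such that
$$\Psi(\xi):=\int u^{-\sigma}W_\sigma(\xi u)\,d\nu_0(u)<n^{-2}\qquad(\xi\in\Xi).\tag{4.6}$$
Define a positive measure $\nu$ on $(0,\infty)$ by
$$\int\varphi\,d\nu=\sum_{j\in\mathbb Z}\int(2^ju)^{-\sigma}\varphi(2^ju)\,d\nu_0(u).$$
Then
$$\Psi(\xi)=\int h(\xi u)\,d\nu(u),\qquad\int\min\{1,u\}\,d\nu\lesssim1,\qquad\int\varphi(2u)\,d\nu=2^\sigma\!\int\varphi\,d\nu.\tag{4.7}$$
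We measure the concentration of $\nu$ by
$$B=\max\Big\{1,\ \sup_{u>0}nu^\sigma\nu([u,u+u/n])\Big\}.$$
By scaling, the supremum may be taken over $[1,2]$, so $B<\infty$. We first prove (4.5) with an extra factor $B$, and then show that $B\lesssim1$.

*Step 1: a quadrature estimate.* Put $Q(\varphi)=\sum_{\xi\in\Xi}\varphi(\xi)/(n+2\xi)$. We claim that, for $a$ as in Lemma 2.1 and $|v|\le n$,
$$\Big|Q(ae^{iv\xi}\Psi)-\int ae^{iv\xi}\Psi\,d\xi\Big|\lesssim Bn^{-1-\sigma}.\tag{4.8}$$
Poisson summation in the variable $n\xi+\xi^2$ gives
$$\mathcal R(y):=Q(ae^{iy\xi})-\int ae^{iy\xi}d\xi=\sum_{l\ne0}I_l(y+2\pi ln).$$
Since $h(\xi u)=\frac12\sum_\pm e^{\mp i\theta}(e^{\pm i\xi u}-1)$, it suffices to bound
$$\int|\mathcal R(v\pm u)-\mathcal R(v)|\,d\nu(u).$$

For $|y|\le3n$, we have $|y+2\pi ln|\ge3|l|n$. Lemma 2.1, applied to $a$ and $\xi a$, gives $|\mathcal R(y)|+|\mathcal R'(y)|\lesssim n^{-3}$. By (4.7), the range $u\le2n$ contributes $\lesssim n^{-3}$. So does the term $\mathcal R(v)$ on the range $u>2n$.

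It remains to integrate $|I_l(v\pm u+2\pi ln)|$ over $u>2n$. The argument has absolute value $|u-u^*|$, where $5|l|n\le|u^*|\le8|l|n$. The region $|u-u^*|\ge|u^*|/2$ contributes $\lesssim(|l|n)^{-3}$. In the complementary region $u>2|l|n$, so each subinterval of length at most $|l|$ has measure $\lesssim B(|l|n)^{-\sigma}/n$. By the last bound of Lemma 2.1, this region contributes
$$\lesssim Bn^{-1-\sigma}|l|^{-1/2-\sigma}.$$
These terms are summable in $l$ because $\sigma\ge s>1/2$. This proves (4.8).

*Step 2: $\Psi$ is small on average over $\Xi$.* Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}\xi)=1$ for $\xi>0$. Put $a_0(\xi)=\chi(\xi)\xi^{-1-\sigma}$. By (4.3),
$$\int a_0\Psi\,d\xi=\int_0^\infty h(u)u^{-1-\sigma}du\ge\sigma-s.$$
By (4.6), $|\Psi|\le2n^{-2}-\Psi$ on $\Xi$. Using $Q(a_0)\lesssim1$ and (4.8) with $v=0$, we obtain
$$(\sigma-s)+Q(\chi|\Psi|)\lesssim Bn^{-1-\sigma}.\tag{4.9}$$

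*Step 3: $\nu$ is not concentrated.* Let $a$ be real and as in Lemma 2.1, with $|a|\lesssim\chi$. Let $1\le v\le n$, and put
$$b(z)=\int a(\xi)\cos(z\xi)\,d\xi,\qquad g_v(u)=2\int a(\xi)\cos(v\xi-\theta)h(\xi u)\,d\xi.$$
By (4.7)–(4.9), $|\int g_v\,d\nu|\lesssim Bn^{-1-\sigma}$. On the other hand, $g_v(0)=0$ and
$$g_v(u)=b(u-v)+\int a(\xi)\big[\cos((u+v)\xi-2\theta)-2\cos\theta\cos(v\xi-\theta)\big]d\xi.$$
Integration by parts gives $|g_v(u)|+|g_v'(u)|\lesssim v^{-3}$ for $0\le u\le v/2$, and $|g_v(u)-b(u-v)|\lesssim v^{-3}$ for $u\ge v/2$. Hence
$$\Big|\int_{u\ge v/2}b(u-v)\,d\nu(u)\Big|\lesssim Bn^{-1-\sigma}+v^{-3}.$$
Take $v=2^ju_0$, where $u_0\in[1,2]$ and $1\le2^j\le n/2$. Rescaling by (4.7) yields
$$\Big|\int_{u\ge u_0/2}b(2^j(u-u_0))\,d\nu(u)\Big|\lesssim2^{j\sigma}\big(Bn^{-1-\sigma}+2^{-3j}\big).\tag{4.10}$$

Fix a smooth even function $\omega$ supported in $[-1,1]$ such that $\beta(z)=\int_0^\infty\omega(\xi)\cos(z\xi)\,d\xi$ is nonnegative on $\mathbb R$ and at least $1$ on $[0,1]$. A multiple of the convolution square of a nonnegative even bump will do.

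Let $J\ge0$ be an integer with $t:=2^J/n\le1/2$. For $0\le j\le J$, let $b_j$ be the function $b$ associated with $a(\xi)=\chi(\xi)\omega(2^{j-J}\xi)$. These amplitudes satisfy our hypotheses uniformly. The partition of unity gives
$$\Big|2^J\beta(2^Jz)-\sum_{j=0}^J2^jb_j(2^jz)\Big|\lesssim1.$$
Put $z=u-u_0$ and integrate over $u\ge u_0/2$. By positivity of $\beta$ and (4.10),
$$2^J\nu([u_0,u_0+2^{-J}])\lesssim1+\sum_{j=0}^J2^{j(1+\sigma)}\big(Bn^{-1-\sigma}+2^{-3j}\big)\lesssim1+Bt^{1+\sigma}.$$
Since $u_0/n\le2^{-J}$, taking the supremum over $u_0$ gives
$$B\le c(t^{-1}+Bt^s),\qquad c=c(\kappa).$$
Fix $t_0\in(0,1/2]$ with $ct_0^s\le1/2$. For large $n$, choose $J$ with $t\in(t_0/2,t_0]$. Then $B\le4c/t_0$, and (4.9) gives (4.5). $\square$

**Lemma 4.7.** *Let $n$ be large, and suppose that a $(\sigma,n)$-admissible measure exists. In a Euclidean space of dimension $\lesssim n\log n$, there are a linear operator $F_0$ with $\|I-F_0\|=\kappa$ and a continuous curve $q$ on $[0,1]$ such that*
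$$\langle F_0q(t),q(t')-q(t)\rangle\ge0\qquad(0\le t\le t'\le1),\tag{4.11}$$
$$\|q(t+2^{-j})-q(t)\|\ge\tfrac14\,2^{-j\sigma/2}\qquad(j\ge0,\ 0\le t\le1-2^{-j}).\tag{4.12}$$

*Proof.* Let the measure have atoms $\xi_l$ and weights $\mu_l$. Put $J=\lceil(6/s)\log_2n\rceil$, so that $2^{-J\sigma/2}\le n^{-3}$. Take a complex space with orthonormal basis $e_{l,r}$, where $r\in\mathbb Z/J\mathbb Z$, and give it the real part of its inner product. Define
$$\zeta=e^{i\theta}\cos\theta,\qquad X_j(t)=2^{-j\sigma/2}\sum_l\sqrt{\mu_l}\,e^{i2^j\xi_lt}e_{l,\,j\bmod J},\qquad X=\sum_{j\ge0}X_j.$$
Note that $|1-\zeta|=\sin\theta=\kappa$. Write $\Delta$ for the increment from $t$ to $t+u$. We have
$$\|X_j\|=2^{-j\sigma/2},\qquad\|\Delta X_j\|\le2^{1-j\sigma/2}\min\{1,2^ju\}.\tag{4.13}$$

Expand $\langle\zeta X(t),\Delta X\rangle$. Its diagonal terms sum to
$$\cos\theta\sum_{j\ge0}2^{-j\sigma}\int h(2^j\xi u)\,d\mu(\xi)\ge n^{-2}u^\sigma\cos\theta-c_0u,$$
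with $c_0=c_0(\kappa)$. Here we used (4.4), and $|h(v)|\le|v|$ for the omitted terms $j<0$.

A pair $j<j'$ contributes only if $J$ divides $j'-j$. Its contribution is
$$\Delta\langle\zeta X_j,X_{j'}\rangle-\langle\zeta\Delta X_j,X_{j'}(t+u)\rangle+\langle\zeta X_{j'}(t),\Delta X_j\rangle.$$
By (4.13) and (2.2), the absolute values of the last two terms, summed over all such pairs, are $\lesssim n^{-3}u^\sigma$. Put
$$Z(t)=c_0t-\sum_{j'\ge0}\Big\langle\zeta\sum_{0\le j<j'}X_j(t),X_{j'}(t)\Big\rangle.$$
For large $n$, we conclude that
$$\langle\zeta X(t),\Delta X\rangle+\Delta Z\ge\tfrac12n^{-2}u^\sigma\cos\theta.\tag{4.14}$$

The $j'$th term of the series for $Z$ has size $\lesssim2^{-j'\sigma/2}$ and Lipschitz constant $\lesssim2^{j'(1-\sigma/2)}$. Thus $Z$ is bounded on $[0,1]$, and $|\Delta Z|\lesssim u^{\sigma/2}$ by (2.2). For large $R$, put $z(t)=\sqrt{R^2+2Z(t)}$. Then
$$z(t)\Delta z=\Delta Z-\tfrac12(\Delta z)^2,\qquad(\Delta z)^2\lesssim R^{-2}u^\sigma.$$
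Take $q=(X,z)$ and $F_0(X,z)=(\zeta X,z)$. If $R$ is large enough, (4.14) gives (4.11). The real dimension is at most $4nJ+1$.

For (4.12), take $u=2^{-j}$ and project onto the coordinates with $r=j\bmod J$. We have $\|\Delta X_j\|\ge2\sin(1/4)\,2^{-j\sigma/2}$, and $2\sin(1/4)>0.49$. By (4.13), the other terms in these coordinates have total norm $\lesssim n^{-3}2^{-j\sigma/2}$. $\square$

Let $\mathcal P$ be the class of Lipschitz convex functions $\psi$ on $\mathbb R^d$ that attain the minimum value $0$. Write
$$\operatorname{prox}_\psi(a)=\arg\min_y\big\{\psi(y)+\tfrac12\|y-a\|^2\big\}.$$
This mapping is firmly nonexpansive. The instance $C=\mathbb R^d$, $A=0$, $m=1$, $S_1=\operatorname{prox}_\psi$ satisfies (B2)–(B3) with $k=0$ and $\Omega=\psi^{-1}(0)$.

**Theorem 4.2.** *For each $\kappa\in(0,1)$, there are $c_2$ and $d_0$ with the following property. For $d\ge d_0$, put*
$$r=p-c_2(\log d)^{1+2/p}\cdot\begin{cases}d^{-1-2/p},&\kappa<1/\sqrt2,\\ d^{-1/2-2/p},&\kappa\ge1/\sqrt2.\end{cases}$$
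*There is a linear $\kappa$-contraction $f$ on $\mathbb R^d$ such that the following holds for $G=I$ and $\gamma=1$. If a deterministic black-box method converges to $\hat x$ on all instances given by $\psi\in\mathcal P$, then on one of these instances*
$$N_\varepsilon(x)\ge\varepsilon^{-r}\quad\text{for all sufficiently small }\varepsilon>0.$$

*Proof.* Take $n=\lfloor cd/\log d\rfloor$ with $c=c(\kappa)>0$ small. Apply Lemma 4.6 if $\kappa<1/\sqrt2$, and Lemma 4.5 otherwise. For suitable $c_2$, the resulting $\sigma$ satisfies $2/\sigma>r$.

Lemma 4.7 gives a curve in $\mathbb R^{d-1}$, where we extend $F_0$ by the identity on unused coordinates. On $\mathbb R^{d-1}\times\mathbb R$, set $F(x,\tau)=(F_0x,\tau)$ and $f=I-F$.

Choose $0=t_0<t_1<\cdots$ by making $\lfloor2^l/(2l^2)\rfloor$ steps of length $2^{-l}$, successively for $l=1,2,\dots$. The total length is less than one. The points $q_j=q(t_j)$ form a chain and converge to some $q_\infty$. Put
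$$\Omega_j=\{x\in\mathbb R^{d-1}:\langle F_0q_i,x-q_i\rangle\ge0\text{ for all }i\le j\}.$$
Then $q_j,q_\infty\in\Omega_j$, and $q_j$ solves the variational inequality for $F_0$ over $\Omega_j$. Let $\varepsilon_j>0$ be one quarter of the smallest distance from $q_j$ to an adjacent term of the sequence.

*The adversary.* We construct $\psi$ while the method runs. We maintain two properties: $\psi$ is nonnegative, convex and $1$-Lipschitz; and every previous query $a$ to $S_1$ was answered by $y=\operatorname{prox}_\psi(a)$ with $\psi(y)>0$.

To *raise* $\psi$ by a nonnegative Lipschitz convex function $\varphi$ means to replace it by $\max\{\psi,\eta\varphi\}$. Here $\eta>0$ is so small that $\eta\varphi$ is $1$-Lipschitz and $\eta\varphi(y)\le\psi(y)$ at all previous answers. The new function is at least the old one and agrees with it at those answers, so they remain correct. Its zero set is the intersection of the two zero sets.

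Start with $\mathcal J=[0,1]$ and $\psi(x,\tau)=\operatorname{dist}(\tau,\mathcal J)$. Begin stage $j=0,1,\dots$ by raising $\psi$ by $\max\{0,\langle F_0q_j,q_j-x\rangle\}$. During this stage, the zero set is $\Omega_j\times\mathcal J$ for a nondegenerate closed interval $\mathcal J$.

When the method queries $a$, compute $y=\operatorname{prox}_\psi(a)$. Replace $\mathcal J$ by a nondegenerate closed subinterval that avoids the last coordinate of $y$. Then raise $\psi$ by $\varphi=\operatorname{dist}(\tau,\mathcal J)$. By strong convexity, the new proximal point $y'$ satisfies $\frac12\|y'-y\|^2\le\eta\varphi(y)$. For small $\eta$, its last coordinate is also outside $\mathcal J$. We answer $y'$, which preserves both properties.

End stage $j$ when the method outputs a point whose first $d-1$ coordinates are within $\varepsilon_j$ of $q_j$.

*The limit instance.* The successive functions increase, are $1$-Lipschitz, and vanish on $\{q_\infty\}\times\mathcal J_\infty$, where $\mathcal J_\infty\neq\emptyset$ is the intersection of the intervals. Their limit belongs to $\mathcal P$, and all answers are correct for it.

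Suppose that stage $j$ never ends. The limit instance then has $\Omega=\Omega_j\times\mathcal J_\infty$ and $\hat x=(q_j,\min\mathcal J_\infty)$. Convergence of the method on this instance would end the stage, a contradiction.

Thus every stage ends. The outputs that end stages $j$ and $j+1$ differ by at least $\frac12\|q_{j+1}-q_j\|$. By (4.12), on the limit instance,
$$N_\varepsilon(x)\ge\lfloor2^l/(2l^2)\rfloor\quad\text{whenever}\quad\varepsilon\le\tfrac18\,2^{-l\sigma/2}.$$
Hence $N_\varepsilon(x)\gtrsim\varepsilon^{-2/\sigma}/\log^2(1/\varepsilon)$ for small $\varepsilon$. Since $r<2/\sigma$, the theorem follows. $\square$

Theorems 4.1 and 4.2 prove statements (i)–(iv) of the Introduction. By [1, Theorem 4.1], the lower bound applies to (1.2) under every parameter choice allowed there.

## 5. Applications

### 5.1. Convex minimization

Consider selecting a minimizer of a convex function $\Phi:\mathbb R^d\to\mathbb R$ with Lipschitz gradient, so that $\Omega=\arg\min_C\Phi\ne\emptyset$.

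**Theorem 5.1.** *Under (B1), Algorithm 1 with $A=\nabla\Phi$, $m=1$ and $S_1=I$ satisfies the conclusions of Theorem 4.1.*

*Conversely, take $d,G,\gamma,f,r$ as in Theorem 4.2, and let $C=\mathbb R^d$. Suppose that a deterministic method using values and gradients converges to $\hat x$ for every convex $\Phi$ with $1$-Lipschitz gradient and a minimizer. Then, for one such $\Phi$, it makes at least $\varepsilon^{-r}$ fluctuations of size $\varepsilon$ for all small $\varepsilon$.*

*Proof.* The first part holds because $\nabla\Phi$ is monotone and $VI(C,\nabla\Phi)=\arg\min_C\Phi$.

For the second part, use the Moreau envelope $\Phi$ of $\psi\in\mathcal P$. It is convex, has $1$-Lipschitz gradient, and has the same minimizers as $\psi$. With $y=\operatorname{prox}_\psi(a)$,
$$\nabla\Phi(a)=a-y,\qquad\Phi(a)=\psi(y)+\tfrac12\|y-a\|^2.$$
The adversary in Theorem 4.2 preserves both $y$ and $\psi(y)$ for all previous queries. Its argument therefore applies to this oracle. $\square$

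## 6. Examples

**Example 6.1.** The experiments in [1] use $\gamma=1$, $\rho=1/3$ and $\hat\gamma=1/2$. Hence $\kappa=2/3<1/\sqrt2$, $p=3.735\ldots$, and $1+2/p=1.535\ldots$. Over the class of problems with this ratio,
$$p_d=p-d^{-1-2/p+o(1)}\qquad(d\to\infty).$$
This is a worst-case statement about the class, not about the particular test problems of [1].

**Example 6.2.** Scheme (1.2) has no fluctuation bound that is uniform over the constraints, even on the line. Take $C=\mathbb R$, $A=0$, $G=I$, $\gamma=1$, $f\equiv1$, $m=1$ and $\beta_{n,0}=\beta_{n,1}=1/2$. For $0<\eta<1/2$, let
$$S_1x=\begin{cases}(1-2\eta)x,&x<1/2,\\0,&x\ge1/2.\end{cases}$$
Since $|S_1x|\le|x|$ and $|x-S_1x|\ge2\eta|x|$, assumption (B3) holds with $k=0$, and $\hat x=0$.

Fix starting points and parameters allowed in [1]. There is $n_0$, independent of $\eta$, such that $\alpha_n\le1/9$ and $|w_n-x_n|\le\alpha_n/8$ for $n\ge n_0$. Also, $x_{n_0}$ is bounded independently of $\eta$. If $n\ge n_0$ and $\eta\le\alpha_n/4$, substitution in (1.2) gives
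$$w_n<\tfrac12\ \Rightarrow\ x_{n+1}\ge x_n+\tfrac14\alpha_n,\qquad\quad w_n\ge\tfrac12\ \Rightarrow\ 0<x_{n+1}\le x_n-\tfrac18.$$
Because $\sum\alpha_n=\infty$, the number of steps of the second kind tends to infinity as $\eta\to0$. Thus $N_{1/8}(x)$ is unbounded on this family. For Algorithm 1 it is bounded, by Theorem 4.1.

## 7. Conclusion

Under (B1)–(B3), the optimal fluctuation exponent of deterministic black-box methods in $\mathbb R^d$ is strictly below $p=\pi/\arccos\kappa$, and it tends to $p$ as $d\to\infty$. For $\kappa<1/\sqrt2$, the difference is $d^{-1-2/p}$ up to a power of $\log d$.

Two questions remain open. The logarithm comes from the separation of scales in Lemma 4.7, and we do not know whether it is needed. For $\kappa\ge1/\sqrt2$, the series $\sum_l|l|^{-1/2-s}$ in Lemma 4.6 diverges, and our bounds leave the power of $1/d$ between $1/2+2/p$ and $1+2/p$.
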